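# The Measurement–Iteration Tradeoff of Learned Threshold Features Under Restricted Isometry

Claude

*Autonomous unpublished manuscript*

**Abstract**—The block threshold feature senses a sparse spectrum with one correlation and one selection. Iterative recovery is slower but needs fewer measurements, and dictionary learning has been proposed to obtain both advantages. This paper determines how many measurements $T$ rounds of thresholding need when the dictionary and the filter of every round are chosen freely, subject to a restricted isometry condition. The task is to identify the support of every spectrum with $k$ active channels out of $N\ge k^4$, with block length $d$ and block norms in $[1,2]$. For $d=1$, and for Kronecker dictionaries and filters, we assume only that the restricted isometry constant is at most a small multiple of $1/\sqrt{\ln N}$. A correct support in round $T$ then requires $m\ge c\,d\,k^{1+1/T}/(T^2\ln N)$ measurements. An untrained Gaussian dictionary attains the exponent $1+1/T$, so it is exact for every fixed $T$. For general blocks we prove the same exponent when the restricted isometry constant is small and both it and the block coherence are within logarithmic factors of their Gaussian values. In that class, for fixed $T$, a single spectrum defeats all $T$ rounds, so early stopping does not improve the exponent.

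**Index Terms**—Block sparsity, compressive sensing, dictionary learning, iterative hard thresholding, lower bounds, threshold feature.

## I. INTRODUCTION

A wideband spectrum sensor has two budgets. Its sampling hardware limits the number $m$ of measurements, and its deadline limits how many passes the decoder can make over them. Compressive spectrum sensing relieves the first budget by spending the second, since sparse recovery is usually iterative.

The block threshold feature (BTF) makes a single pass. Given $\mathbf y=\mathbf D\mathbf x$, it returns $\max_k(\mathbf D^\top\mathbf y)$, where $\max_k$ keeps the $k$ blocks of largest norm. Lu, Xu, Wang and Tian [1] train $\mathbf D$ for this decoder, aiming at small coherence and a small restricted isometry constant (RIC). They report a remaining gap to iterative methods and ask for better dictionaries to close it.

This raises a quantitative question. If the deadline permits $T$ passes, how many measurements does the best learned dictionary need? For uniform support recovery by restricted-isometry designs, under the assumptions in Section II, the answer is $dk^{1+1/T}$ up to logarithmic factors. Within these classes, learning does not improve the exponent of a random dictionary at any depth.

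### A. Related Work

Sufficient conditions for one pass appear in [2] for scalar atoms and in [1] for blocks. Garg, Kleinberg and Peng [3] proved that uniform recovery by one linear readout needs $\Omega(k^2\log(N/k)/\log k)$ measurements for every encoder and decoder, once $N$ is at least of order $k^3$. Further one-step results are given in [4]. These works concern $T=1$, where [3] is stronger than our bound and needs no isometry assumption.

Iterating the threshold feature gives iterative hard thresholding [5] and its block version [6]. Their standard analysis shows that the exponent $1+1/T$ is sufficient. Tradeoffs between time and data for random matrices are studied in [7], and average-case lower bounds for first-order methods with Gaussian matrices are proved in [8]. Neither covers designed dictionaries.

Learning the matrices of a fixed number of iterations goes back to [9]. For hard thresholding, [10] explains the benefit through an improved effective RIC. For soft thresholding, [11] rules out faster than linear convergence when the thresholds exclude false alarms. We know of no earlier lower bound with exponent $1+1/T$, for any $T\ge2$, that covers all restricted-isometry designs.

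Our proofs borrow Turán's theorem as used in [3], the trace argument of the Welch bound [12], the Cauchy–Binet selection behind volume sampling [13], and the Efron–Stein decomposition [14].

### B. Our Contributions

1) *The exact exponent at every depth:* For scalar atoms and for Kronecker dictionaries and filters, an RIC of order $1/\sqrt{\ln N}$ and $N\ge k^4$ force the exponent $1+1/T$ (Theorem 1 and Corollary 1). The filters may differ from the dictionary and from each other. No randomness, coherence or tightness is assumed.

2) *General blocks and early stopping:* Under an additional coherence condition we obtain a bound for every block length (Theorem 2). Its exponent is exact when the RIC and coherence are close to their Gaussian values. In that case we also construct one spectrum on which every round fails (Theorem 3).

3) *Interference that stays hidden:* The main difficulty is that a learned decoder might detect an adversarial pattern in an early round and then cancel it. We construct interference that stays below threshold on all $N$ channels for $T-1$ rounds and concentrates on one idle channel in round $T$. The results therefore apply to the actual nonlinear decoder started from zero, with no support oracle.

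### C. Organization and Notations

Section II gives the model and the theorems. Section III constructs the worst-case spectra, and Section IV concludes. The proofs are in the appendices.

Vectors in $\mathbb R^n$, $n=Nd$, consist of $N$ blocks $\mathbf x[j]\in\mathbb R^d$, one per channel. We write $\mathbf E[A,B]$ for the submatrix with block rows $A$ and block columns $B$, and $\mathbf P_S$ for the projector onto the blocks in $S$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\mathbf x\|_{2,\infty}=\max_j\|\mathbf x[j]\|$. We put $M=m/d$. The letters $c,C$ denote positive absolute constants, and $k$ is assumed to exceed an absolute constant.

## II. MODELS AND RECOVERY GUARANTEES

### A. Signal and System Models

Let $\mathcal X$ be the set of real spectra with exactly $k$ nonzero blocks, each of norm between 1 and 2. The sensor observes $\mathbf y=\mathbf D\mathbf x$ with $\mathbf D\in\mathbb R^{m\times n}$. A lower bound for this noiseless model also applies to any guarantee for bounded noise.

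The decoder has filters $\mathbf W_1,\dots,\mathbf W_T\in\mathbb R^{m\times n}$. Starting from $\mathbf x^0=\mathbf 0$, it computes
$$\mathbf u^t=\mathbf x^{t-1}+\mathbf W_t^\top(\mathbf y-\mathbf D\mathbf x^{t-1}),\qquad \mathbf x^t=\max\nolimits_k(\mathbf u^t),\tag{1}$$
with ties broken arbitrarily. BTF is the case $T=1$, $\mathbf W_1=\mathbf D$. We say that the decoder *succeeds* if $\mathbf x^T$ and $\mathbf x$ have the same block support for every $\mathbf x\in\mathcal X$.

Put $\mathbf G_t=\mathbf W_t^\top\mathbf D$ and $\mathbf E_t=\mathbf I-\mathbf G_t$. Then
$$\mathbf x-\mathbf u^t=\mathbf E_t(\mathbf x-\mathbf x^{t-1}).\tag{2}$$

### B. The Recovery Limits for Iterated BTF

**Definition 1 (RIC and block coherence):** Let
$$\delta_s=\max_t\max_{|A|\le s}\|\mathbf E_t[A,A]\|,\qquad \mu=\max_t\max_{j\ne l}\|\mathbf E_t[j,l]\|.$$

When all $\mathbf W_t=\mathbf D$, these are the usual block RIC and $d$ times the block coherence $\mu_B$ of [1]. Our standing assumption for the lower bounds is that, for some number $\delta$,
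$$N\ge k^4,\qquad \delta_{3k}\le\delta\le\frac1{8+16\sqrt{(\ln N)/d}}.\tag{3}$$

We first recall the achievable side, which follows from the standard analysis in [5], [6].

**Proposition 1:** The decoder succeeds if $\delta_{3k}\le\frac15k^{-1/(2T)}$. With high probability this holds for a Gaussian dictionary and $\mathbf W_t=\mathbf D$ when
$$m\ge C(d+\ln N)\,k^{1+1/T}.$$

*Proof:* See Appendix A. ■

*1) Scalar and Kronecker Case:* The main result shows that no design satisfying (3) has a smaller exponent.

**Theorem 1:** Let $d=1$, and let $\mathbf D,\mathbf W_1,\dots,\mathbf W_T$ be any matrices satisfying (3). If the decoder succeeds, then
$$m\ge\frac{c\,k^{1+1/T}}{T^2\ln N}.$$

*Proof:* See Appendix E. ■

**Corollary 1:** Let $\mathbf D=\mathbf D'\otimes\mathbf I_d$ and $\mathbf W_t=\mathbf W'_t\otimes\mathbf I_d$, where the primed matrices satisfy (3) with block length one. If the decoder succeeds, then $m\ge c\,d\,k^{1+1/T}/(T^2\ln N)$.

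*Proof:* Fix a unit vector $\mathbf e\in\mathbb R^d$. On the spectra $\mathbf x'\otimes\mathbf e$, recursion (1) is the scalar recursion for the primed matrices. Apply Theorem 1. ■

*2) General Block Case:* Here we also bound the block coherence.

**Theorem 2:** Suppose that (3) holds and $\mu\le\delta/\sqrt k$. If the decoder succeeds, then
$$m\ge c\,d\,\min\Big\{k^{1+1/T},\ \frac{k^{1+1/(2T)}}{\delta\,T\sqrt{\ln n}}\Big\}.$$
In particular, if $\delta\le L\sqrt{kd/m}$ for some $L\ge1$, then
$$m\ge\frac{c\,d\,k^{1+1/T}}{L^2T^2\ln n}.$$

*Proof:* See Appendix E. ■

*Remark 1:* A Gaussian dictionary with $m\ge Ck(d+\ln N)^2/d$ meets the RIC and coherence hypotheses with $L=C\sqrt{1+(\ln N)/d}$; see Appendix A. So does every design whose RIC and coherence are no larger. Lowering these two quantities, which is the design goal in [1], therefore cannot lower the exponent. This worst-case statement is consistent with the average gains reported there.

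Theorems 1 and 2 concern the last round, which is the output of a fixed-depth decoder. The next theorem also covers any rule that stops early or chooses among the rounds.

**Theorem 3:** Suppose that (3) holds, $\mu\le\delta/\sqrt k$, and $\delta\le L\sqrt{kd/m}$ with $L\ge1$. If
$$m\le\frac{d\,k^{1+1/T}}{(CTL)^{9T}\ln n},\tag{4}$$
then there is an $\mathbf x\in\mathcal X$ for which each of $\mathbf x^1,\dots,\mathbf x^T$ has the wrong support.

*Proof:* See Appendix F. ■

### C. Complexity Analysis

With dense filters, each round costs $O(mn)$ operations, so $T$ measures the delay. Theorem 1 can be read as a bound on this delay.

**Corollary 2:** Under the assumptions of Theorem 1, success requires
$$T\ge\frac{\ln k}{\ln\big(C(m/k)\ln^3N\big)}.$$

*Proof:* Condition (3) makes $\mathbf G_t[A,A]$ invertible for $|A|=3k$, so $m\ge3kd$. The claim is thus immediate for $T>\ln k$. Otherwise, insert $T\le\ln N$ into the factor $T^2$ of Theorem 1. ■

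For example, let $N\ge k^4$ be polynomial in $k$, and let $m=k\ln^aN$ with $a>2$ fixed. By Corollary 2 and Proposition 1, the best design satisfying (3) needs $\Theta(\ln k/\ln\ln k)$ rounds.

## III. WORST-CASE SPECTRA FOR ITERATED BTF

Throughout this section, (3) holds and $T\le\ln k$.

### A. Formulation of Interference Chains

For a support $S$ of size $k$, define
$$\mathbf Z_t=\mathbf E_t\mathbf P_S\mathbf E_{t-1}\cdots\mathbf P_S\mathbf E_1.$$
If the first $t-1$ rounds select $S$, then $\mathbf x-\mathbf u^t=\mathbf Z_t\mathbf x$. By (3),
$$\|\mathbf Z_t[S\cup A,S]\|\le\delta^t\quad\text{whenever }|A|\le k.\tag{5}$$

The matrix $\mathbf Z_t$ contains only $t-1$ copies of $\mathbf P_S$. We let $r-1$ groups of random signs choose $S$, and we modulate a perturbation by one sign from every group. Before round $r$, each term of $\mathbf Z_t$ misses a whole group, so the perturbation acts like noise. In round $r$ all the signs can be matched, and the perturbation adds up coherently.

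**Definition 2 (Chain):** A set $P$ of channels is *flat* if $\|\mathbf E_t[j,l]\|\le k^{-1/2}$ for all $t$ and all distinct $j,l\in P$. A *chain* in $P$ of depth $r\le T$ and width $q$ consists of:

- a target $i\in P$;
- disjoint layers $A_t=\{j_{t,1},\dots,j_{t,q}\}\subset P\setminus\{i\}$, for $0\le t<r$;
- matrices $\mathbf Q_1,\dots,\mathbf Q_{r-1}\in\mathbb R^{qd\times qd}$ and $\mathbf O\in\mathbb R^{qd\times d}$ such that, for all $t$ and $s$,
$$\|\mathbf Q_t\|\le1,\qquad\sum_{s'}\|\mathbf Q_t[s,s']\|^2\le1,\qquad\|\mathbf O[s]\|\le1.\tag{6}$$

Let $\boldsymbol\Lambda_0=\mathbf I$, and let $\boldsymbol\Lambda_t$ be the block-diagonal part of $\mathbf E_t[A_t,A_{t-1}]\boldsymbol\Lambda_{t-1}\mathbf Q_t$. The *gain* of the chain is
$$\Gamma=\frac1d\operatorname{tr}\big(\mathbf E_r[i,A_{r-1}]\,\boldsymbol\Lambda_{r-1}\mathbf O\big).$$

### B. Hiding a Chain From the Earlier Rounds

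**Lemma 1:** Let $P$ be flat with $|P|\ge3k$. Take $J\le T$ chains of width $q$ on disjoint channels of $P$, whose layers contain at most $k$ channels in total. Put $\lambda=4\sqrt{J\ln n}$, and suppose that each chain has $\Gamma\ge(16\lambda)^r$, where $r$ is its depth.

Then there are a $k$-set $S$ containing no target and a vector $\mathbf g$ supported on $S$, with $k$ blocks of norm $3/2$, such that

(a) $\|\mathbf Z_t\mathbf g\|_{2,\infty}\le3/16$ for all $t\le T$.

Moreover, each chain has a vector $\mathbf v$ supported on its layer $A_0\subset S$ such that

(b) $\|\mathbf v\|\le\sqrt q$ and $\|\mathbf v\|_{2,\infty}\le\lambda^r$;

(c) $\|\mathbf Z_t\mathbf v\|_{2,\infty}\le(2\lambda)^r/16$ for all $t<r$;

(d) $\|(\mathbf Z_r\mathbf v)[i]\|\ge2^{-r-1}\Gamma$.

*Proof:* See Appendix B. ■

### C. Existence of Chains With Large Gain

It remains to show that few measurements force a large gain. For scalar atoms we track determinants, which multiply along a chain however unevenly the interference is distributed.

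**Lemma 2:** Let $d=1$, $m\le k^2/(256T)$ and $q=\lfloor k/T\rfloor$. Some flat set of at least $3k$ channels contains a chain of depth $T$ and width $q$ with
$$\Gamma\ge\sqrt q\,\Big(\frac q{8eTm}\Big)^{T/2}.$$

*Proof:* See Appendix C. ■

**Lemma 3:** Let $\mu\le\delta/\sqrt k$, $2M\le k^{1+1/T}$, $r\le T$ and $rq\le k$. Every set $P$ of at least $k^3$ channels is flat and contains a chain of depth $r$ and width $q$ with
$$\Gamma\ge\frac{\sqrt k}2\Big(\frac q{2M\delta}\Big)^r.$$

*Proof:* See Appendix D. ■

## IV. CONCLUSION

In the restricted-isometry classes studied here, uniform support recovery by $T$ rounds of thresholding costs $dk^{1+1/T}$ measurements, up to logarithmic factors for fixed $T$. One pass is quadratic in $k$, two passes need $k^{3/2}$, and three need $k^{4/3}$. Gaussian dictionaries already attain these exponents.

The results do not cover filters that violate (3), fewer than $k^4$ channels, or decoders with least-squares steps. For general blocks with $\delta$ near its limit in (3), Theorem 2 gives only the exponent $1+1/(2T)$. Whether a design outside (3) can beat $k^{1+1/T}$ with recursion (1) remains open.

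## APPENDIX A
## PROOF OF PROPOSITION 1

Let $S$ be the support of $\mathbf x$, let $S_t$ be the set selected in round $t$, and put $\Omega=S\cup S_t$. Since $\mathbf x^t$ is a best $k$-block approximation of $\mathbf u^t$, we have $\|\mathbf P_\Omega(\mathbf u^t-\mathbf x^t)\|\le\|\mathbf P_\Omega(\mathbf u^t-\mathbf x)\|$. With (2),
$$\|\mathbf x-\mathbf x^t\|\le2\|\mathbf P_\Omega(\mathbf x-\mathbf u^t)\|\le2\delta_{3k}\|\mathbf x-\mathbf x^{t-1}\|.\tag{7}$$
As $\|\mathbf x\|\le2\sqrt k$, the hypothesis gives $\|\mathbf x-\mathbf x^T\|<1$. No active channel is then missed, so the supports agree.

Let $\mathbf D$ have independent $\mathcal N(0,1/m)$ entries. The singular values of any fixed $sd$ columns lie within $(\sqrt{sd}+u)/\sqrt m$ of 1, except with probability $2e^{-u^2/2}$ [15]. Take $u=2\sqrt{s\ln N}$ and a union bound over $N^s$ sets. For $m\ge s(d+\ln N)$, this gives
$$\delta_s\le C\sqrt{s(d+\ln N)/m}$$
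with high probability. The case $s=3k$ proves the proposition. Together with $\mu\le\delta_2$, the bound also justifies Remark 1. ■

We record a consequence of (7) for later use. Under (3), $\|\mathbf P_S\mathbf u^t\|\le(1+\delta)\|\mathbf x\|<3\sqrt k$, so some active channel has score below 3. Hence
$$i\notin S\ \text{ and }\ \|\mathbf u^t[i]\|\ge3\quad\Longrightarrow\quad\mathbf x^t\text{ has the wrong support}.\tag{8}$$

## APPENDIX B
## PROOF OF LEMMA 1

We use two tail bounds for independent uniform signs. For fixed $d_1\times d_2$ matrices $\mathbf B_s$, [16, Th. 1.5] implies
$$\Pr\Big\{\Big\|\sum_s\epsilon_s\mathbf B_s\Big\|>\lambda\Big(\sum_s\|\mathbf B_s\|^2\Big)^{1/2}\Big\}\le(d_1+d_2)e^{-\lambda^2/2}.\tag{9}$$
For a matrix $\mathbf B$ with $d$ rows and a sign vector $\boldsymbol\sigma$, the main theorem of [17] implies
$$\Pr\big\{\|\mathbf B\boldsymbol\sigma\|>\|\mathbf B\|(\sqrt d+\sqrt{2u})\big\}\le e^{-u}.\tag{10}$$

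*Step 1: The random support and perturbations.* By induction, $\|\boldsymbol\Lambda_t\|\le1$. For each chain and each $1\le t<r$, reserve a spare layer $A'_t=\{j'_{t,1},\dots,j'_{t,q}\}$ of unused channels in $P$.

The matrix $\mathbf Y=\mathbf E_t[A'_t,A_{t-1}]\boldsymbol\Lambda_{t-1}\mathbf Q_t$ has norm at most 1, so $\|\mathbf Y\|_F^2\le qd$. By averaging over the $q$ cyclic shifts of $A'_t$, we may order it so that
$$\sum_s\|\mathbf Y[s,s]\|_F^2\le d.\tag{11}$$

Draw independent signs $\epsilon_{t,s}$ for each chain. The support $S$ contains $j_{t,s}$ if $\epsilon_{t,s}=1$, and $j'_{t,s}$ otherwise. It also contains every layer $A_0$ and enough fixed unused channels to make $|S|=k$. Thus
$$\mathbf P_S=\bar{\mathbf P}+\frac12\sum_{\text{chains}}\sum_{t,s}\epsilon_{t,s}\big(\mathbf P_{\{j_{t,s}\}}-\mathbf P_{\{j'_{t,s}\}}\big),\tag{12}$$
where $\bar{\mathbf P}$ is deterministic.

For each chain, put $\boldsymbol\Xi_t=\operatorname{diag}(\epsilon_{t,s})\otimes\mathbf I_d$ and draw an independent uniform $\boldsymbol\xi\in\{\pm d^{-1/2}\}^d$. Define
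$$\mathbf V_{r-1}=\mathbf O,\qquad\mathbf V_{t-1}=\mathbf Q_t\boldsymbol\Xi_t\mathbf V_t,\qquad\mathbf v=\mathbf V_0\boldsymbol\xi,$$
and place $\mathbf v$ on $A_0$. Then $\|\mathbf v\|\le\|\mathbf O\|\le\sqrt q$ for every outcome.

*Step 2: Decomposition.* Fix a chain, a round $t\le r$ and any channel $h$. Write $\mathbf Z=\mathbf Z_t[h,A_0]$, and let $\mathcal E_\ell$ denote averaging over the signs of layer $\ell$ of this chain. Then
$$\mathbf Z=\mathbf Z^{\rm top}+\sum_{\ell=1}^{r-1}\mathbf Z^{(\ell)},$$
where
$$\mathbf Z^{\rm top}=\prod_{\ell=1}^{r-1}(1-\mathcal E_\ell)\mathbf Z,\qquad\mathbf Z^{(\ell)}=\mathcal E_\ell\prod_{\ell'<\ell}(1-\mathcal E_{\ell'})\mathbf Z.$$
The term $\mathbf Z^{(\ell)}$ does not depend on the signs of layer $\ell$. By (5), its norm is at most $2^{\ell-1}\delta$.

The term $\mathbf Z^{\rm top}$ retains the monomials that contain a sign from each of the $r-1$ layers. By (12), $\mathbf Z$ has degree at most $t-1$. So $\mathbf Z^{\rm top}=\mathbf 0$ if $t<r$. If $t=r$, each retained monomial has exactly one sign from each layer and none from another chain.

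*Step 3: The terms $\mathbf Z^{(\ell)}\mathbf v$ are small.* Each use of (9) below fails with probability at most $2d^2n^{-8J}$.

Apply (9) to $\mathbf V_{t-1}[s]=\sum_{s'}\epsilon_{t,s'}\mathbf Q_t[s,s']\mathbf V_t[s']$, conditionally on $\mathbf V_t$. By (6),
$$\max_s\|\mathbf V_\ell[s]\|\le\lambda^{r-1-\ell}\qquad(0\le\ell<r).$$
The case $\ell=0$ completes (b).

Next, put $\mathbf H=\mathbf Z^{(\ell)}\mathbf Q_1\boldsymbol\Xi_1\cdots\boldsymbol\Xi_{\ell-1}\mathbf Q_\ell$. Then $\mathbf Z^{(\ell)}\mathbf v=\mathbf F\boldsymbol\xi$, where
$$\mathbf F=\sum_s\epsilon_{\ell,s}\,\mathbf H[s]\,\mathbf V_\ell[s].$$
Neither $\mathbf H$ nor $\mathbf V_\ell$ depends on the signs of layer $\ell$, and $\|\mathbf H\|_F\le\sqrt d\,2^{\ell-1}\delta$. Apply (9) first to $\mathbf F$, viewed as a vector in $\mathbb R^{d^2}$, and then to $\mathbf F\boldsymbol\xi$. This gives
$$\|\mathbf F\boldsymbol\xi\|\le\frac{\lambda\|\mathbf F\|_F}{\sqrt d}\le\lambda^2\,2^{\ell-1}\delta\max_s\|\mathbf V_\ell[s]\|\le2^{\ell-1}\delta\lambda^r.$$
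Summing over $\ell$ and using $\delta\le1/8$,
$$\|(\mathbf Z-\mathbf Z^{\rm top})\mathbf v\|\le(2\lambda)^r/16.\tag{13}$$
For $t<r$, this is (c). Over all chains, rounds and channels, (9) is used at most $3NT^3$ times. All these bounds therefore hold together, except with probability less than $n^{-J}$.

*Step 4: The mean response at the target.* Take $t=r$ and $h=i$, and let $X=\boldsymbol\xi^\top\mathbf Z^{\rm top}\mathbf v$. In a term that contributes to $\mathbb EX$, each of the $r-1$ projectors in $\mathbf Z_r$ supplies the sign of a different layer.

Call a *route* a permutation $\pi$ of $\{1,\dots,r-1\}$, together with a choice, for each $t$, of either $b_t=j_{\pi(t),s_{\pi(t)}}$ or $b_t=j'_{\pi(t),s_{\pi(t)}}$. By (12), $2^{r-1}\mathbb EX$ is the sum over routes of
$$\pm\frac1d\sum_{s_0,\dots,s_{r-1}}\operatorname{tr}\Big(\mathbf E_r[i,b_{r-1}]\cdots\mathbf E_1[b_1,j_{0,s_0}]\;\mathbf Q_1[s_0,s_1]\cdots\mathbf Q_{r-1}[s_{r-2},s_{r-1}]\,\mathbf O[s_{r-1}]\Big).$$
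The direct route, with $b_t=j_{t,s_t}$ for all $t$, contributes exactly $\Gamma$.

For any other route, let $t$ be its first deviation from the direct route, and put $p=r-t$. Summing the inner factors over $s_0,\dots,s_{t-1}$ produces the block $\mathbf Y[s_{\pi(t)},s_t]$ of
$$\mathbf Y=\mathbf E_t[B,A_{t-1}]\boldsymbol\Lambda_{t-1}\mathbf Q_t,$$
where $B$ is the layer or spare layer containing $b_t$. Over the $p$ remaining indices,
$$\sum_{s_t,\dots,s_{r-1}}\|\mathbf Y[s_{\pi(t)},s_t]\|_F^2\le q^{p-1}d.$$
If $\pi(t)\ne t$, this follows from $\|\mathbf Y\|_F^2\le qd$. If $\pi(t)=t$, then $B=A'_t$ and it follows from (11). Also, by (6),
$$\sum_{s_t,\dots,s_{r-1}}\|\mathbf Q_{t+1}[s_t,s_{t+1}]\cdots\mathbf O[s_{r-1}]\|_F^2\le qd.$$

The $p$ remaining factors $\mathbf E_r,\dots,\mathbf E_{t+1}$ each join distinct channels of $P$, so their product has norm at most $k^{-p/2}$. By Cauchy–Schwarz, the route contributes at most $(q/k)^{p/2}\le r^{-p/2}$ in modulus.

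At most $(2r)^p$ routes have a given $p$. All indirect routes together thus contribute at most $\sum_{p<r}(2\sqrt r)^p\le\lambda^r$, and
$$\mathbb EX\ge2^{1-r}(\Gamma-\lambda^r)\ge2^{r+1}.$$

*Step 5: Choosing an outcome.* Since $|X|\le2^r\sqrt q$, the event $X\ge\frac12\mathbb EX$ has probability at least $q^{-1/2}$. By Step 2, these events are independent for different chains. They all occur with probability at least $n^{-J}$, so some outcome satisfies them together with the bounds of Step 3. For this outcome, (13) gives
$$\|(\mathbf Z_r\mathbf v)[i]\|\ge2^{-r}(\Gamma-\lambda^r)-(2\lambda)^r\ge2^{-r-1}\Gamma,$$
which is (d).

With $S$ now fixed, let $\mathbf g=\frac3{2\sqrt d}\boldsymbol\sigma$ on $S$, for a fresh sign vector $\boldsymbol\sigma$. Apply (10) with $u=2\ln N$ to the $NT<N^2$ matrices $\mathbf Z_t[h,S]$. For some $\boldsymbol\sigma$,
$$\|\mathbf Z_t\mathbf g\|_{2,\infty}\le\tfrac32\,\delta\big(1+2\sqrt{(\ln N)/d}\big)\le\tfrac3{16}\qquad(t\le T).$$
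This is (a). ■

## APPENDIX C
## PROOF OF LEMMA 2

*Step 1: A flat set.* By (3), each row of each $\mathbf E_t$ has fewer than $k$ off-diagonal entries of modulus above $k^{-1/2}$. The graph formed by these entries has average degree at most $2T(k-1)$. Turán's theorem gives a flat set $P_0$ of size $N_0\ge N/(2Tk)\ge3k$.

*Step 2: Nested subsets.* Put $\tau=2Tm/N_0$. The assumptions give
$$q\tau\le4Tk^2m/N\le1/64.$$
For $t=1,\dots,T$, let $\boldsymbol\Pi_t$ be the orthogonal projector onto the row space of the submatrix of $\mathbf D$ with columns $P_{t-1}$. Define
$$P_t=\{j\in P_{t-1}:\boldsymbol\Pi_t[j,j]\le\tau\}.$$
Since $\operatorname{tr}\boldsymbol\Pi_t\le m$, each step removes at most $N_0/(2T)$ channels. We may therefore pick $i\in P_T$. Set $A_T=\{i\}$.

*Step 3: Choosing the layers backwards.* Suppose that $A_\ell\subset P_\ell$ has been chosen for $t\le\ell\le T$. Let $U$ be the union of these sets, so $|U|\le k+1$, and let $R=P_{t-1}\setminus U$. The rows of $\mathbf G_t[A_t,P_{t-1}]$ are fixed by $\boldsymbol\Pi_t$. Hence
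$$\mathbf G_t[A_t,R]\,\boldsymbol\Pi_t[R,A_t]=\mathbf G_t[A_t,A_t]-\mathbf G_t[A_t,U]\,\boldsymbol\Pi_t[U,A_t].\tag{14}$$
Each column of $\boldsymbol\Pi_t$ indexed by $A_t$ has squared norm at most $\tau$. The last product in (14) thus has norm at most $(1+\delta)\sqrt{q\tau}\le1/4$. All singular values of the matrix in (14) are therefore at least $1/2$.

For $t=T$, this gives $\|\mathbf G_T[i,R]\|^2\ge1/(4\tau)$. Let $A_{T-1}\subset R$ index the $q$ entries of this row with the largest modulus. By flatness, their squares sum to at most $1\le1/(8\tau)$. The squares of the other entries, of which there are at most $N_0$, then sum to at least $1/(8\tau)$. Consequently,
$$|\mathbf E_T[i,j]|^2\ge\frac1{8\tau N_0}=\frac1{16Tm}\qquad(j\in A_{T-1}).\tag{15}$$

For $t<T$, apply the Cauchy–Binet formula to (14):
$$2^{-q}\le\sum_{A\subset R,\,|A|=q}|\det\mathbf G_t[A_t,A]|\;|\det\boldsymbol\Pi_t[A,A_t]|.$$
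The sum has at most $(eN_0/q)^q$ terms. Cauchy–Binet and Hadamard's inequality give $\sum_A\det(\boldsymbol\Pi_t[A,A_t])^2\le\tau^q$. By Cauchy–Schwarz, some $A_{t-1}\subset R$ satisfies
$$|\det\mathbf E_t[A_t,A_{t-1}]|\ge\gamma^q,\qquad\gamma=\sqrt{\frac q{8eTm}}.$$
Here we used that $\mathbf E_t=-\mathbf G_t$ off the diagonal.

*Step 4: Choosing the matrices forwards.* For $t=1,\dots,T-1$, use the polar decomposition to choose an orthogonal $\mathbf Q_t$ that makes $\mathbf E_t[A_t,A_{t-1}]\boldsymbol\Lambda_{t-1}\mathbf Q_t$ symmetric positive definite. Hadamard's inequality for this matrix gives
$$\det\boldsymbol\Lambda_t\ge\gamma^q\det\boldsymbol\Lambda_{t-1}.$$
By the arithmetic–geometric mean inequality, $\operatorname{tr}\boldsymbol\Lambda_{T-1}\ge q\gamma^{T-1}$.

Finally, let $\mathbf O[s]$ be the sign of $\mathbf E_T[i,j_{T-1,s}]$. Conditions (6) hold, and (15) yields
$$\Gamma\ge\frac{q\,\gamma^{T-1}}{\sqrt{16Tm}}\ge\sqrt q\,\gamma^T.\qquad■$$

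## APPENDIX D
## PROOF OF LEMMA 3

Flatness follows from $\mu\le\delta/\sqrt k$. All indices below are independent and uniform on $P$. Define
$$\mathbf X_0[j]=\mathbf I_d,\qquad\mathbf X_t[j]=\mathbb E_l\,\mathbf G_t[j,l]\,\mathbf X_{t-1}[l]\,\mathbf G_t[j,l]^\top.$$
These matrices are positive definite because $\mathbf G_t[j,j]$ is invertible.

The matrix $\mathbf H=\mathbf G_t[P,P]\operatorname{diag}(\mathbf X_{t-1}[l]^{1/2})$ has rank at most $m$. Let $\boldsymbol\Pi$ project onto its row space, so that $\mathbf H[j,j]=\mathbf H[j,P]\,\boldsymbol\Pi[P,j]$. By Cauchy–Binet and Cauchy–Schwarz,
$$(1-\delta)^{2d}\det\mathbf X_{t-1}[j]\le(\det\mathbf H[j,j])^2\le\det\mathbf X_t[j]\cdot\det\big(|P|\,\boldsymbol\Pi[j,j]\big).$$
Since $\operatorname{tr}\boldsymbol\Pi\le m$, Jensen's inequality gives $\mathbb E_j\ln\det(|P|\,\boldsymbol\Pi[j,j])\le d\ln M$. Thus $\mathbb E_j\ln\det\mathbf X_t[j]$ decreases by at most $d\ln(2M)$ at each step.

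Define the weight of a path by
$$w(j_0,\dots,j_r)=\frac1d\big\|\mathbf G_r[j_r,j_{r-1}]\cdots\mathbf G_1[j_1,j_0]\big\|_F^2.$$
A second use of Jensen's inequality gives
$$\mathbb Ew=\frac1d\,\mathbb E_j\operatorname{tr}\mathbf X_r[j]\ge(2M)^{-r}.$$

We have $\|\mathbf G_t[j,l]\|^2\le1/k+2\cdot1_{\{j=l\}}$. Paths with a repeated index therefore contribute at most
$$\Big(\frac1k+\frac2{|P|}\Big)^r-k^{-r}\Big(1-\frac{r^2}{|P|}\Big)\le5r\,k^{-r-2}\le\frac12(2M)^{-r}.$$
The last inequality uses $(2M)^r\le k^{r+1}$. Hence the mean weight of a path with distinct indices is at least $\frac12(2M)^{-r}$.

Choose the target and disjoint layers at random. For some choice, the $q^r$ paths through $A_0,\dots,A_{r-1},i$ have total weight at least $\frac12(q/2M)^r$. Set
$$\mathbf Q_t=\delta^{-1}\mathbf E_t[A_t,A_{t-1}]^\top,\qquad\mathbf O=\delta^{-1}\sqrt k\;\mathbf E_r[i,A_{r-1}]^\top.$$
Conditions (6) follow from $\delta_{3k}\le\delta$ and $\mu\le\delta/\sqrt k$. Unrolling Definition 2 shows that $\Gamma$ equals $\sqrt k\,\delta^{-r}$ times the total weight. ■

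## APPENDIX E
## PROOFS OF THEOREMS 1 AND 2

If $T>\ln k$, both theorems follow from $m\ge3kd$. So let $T\le\ln k$, $q=\lfloor k/T\rfloor\ge k/(2T)$ and $\lambda=4\sqrt{\ln n}$.

Suppose that a flat set of at least $3k$ channels contains a chain of depth $T$ and width $q$ with $\Gamma\ge(32\lambda)^T$. Apply Lemma 1 with $J=1$, and put
$$\mathbf x=\mathbf g+(2\lambda)^{-T}\mathbf v.$$
By (b), $\mathbf x\in\mathcal X$. By (a) and (c), $\|\mathbf Z_t\mathbf x\|_{2,\infty}\le1/4$ for $t<T$. Inductively, each of these rounds gives active channels scores of at least $3/4$ and idle channels scores of at most $1/4$, so it selects $S$.

It follows that $\mathbf x-\mathbf u^T=\mathbf Z_T\mathbf x$. By (a) and (d),
$$\|\mathbf u^T[i]\|\ge\frac{8^T}2-\frac3{16}>3,$$
and the decoder fails by (8). Success therefore forces every such chain to satisfy
$$\Gamma<(128\sqrt{\ln n})^T.\tag{16}$$

*Theorem 1.* If $m>k^2/(256T)$, the claim is immediate. Otherwise, Lemma 2 and (16) give
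$$q^{1+1/T}<128^2\cdot8e\,Tm\ln N.$$
Since $(2T)^{1/T}\le2$, the left side is at least $k^{1+1/T}/(4T)$. This proves the theorem. ■

*Theorem 2.* If $2M>k^{1+1/T}$, the claim is immediate. Otherwise, Lemma 3 and (16) give
$$M>\frac{k^{1+1/(2T)}}{512\,\delta\,T\sqrt{\ln n}}.$$
For the second statement, insert $\delta\le L\sqrt{k/M}$ and solve for $M$. ■

## APPENDIX F
## PROOF OF THEOREM 3

*Step 1: One chain for each round.* Since $M\ge3k$, condition (4) with a large $C$ implies $T\le\ln k$ and $2M\le k^{1+1/T}$. Put
$$q=\lfloor k/T^2\rfloor,\quad\lambda=4\sqrt{T\ln n},\quad\kappa=(32T^2L^2)^T,\quad\eta=\frac{\sqrt{k/M}}{8T^2L}.$$
Condition (4) also gives $k^{1+1/T}/M\ge2^{18}T^5L^2\kappa^2\ln n$. This yields
$$\tfrac14\sqrt k\,\eta^t\ge T(4\kappa\lambda)^t\tag{17}$$
for $t=T$, and hence for all $t\le T$ because $\eta<1$.

Split the channels into $T$ sets of size at least $k^3$. In the $t$-th set, take the chain of depth $t$ supplied by Lemma 3. By (17), these chains satisfy the hypotheses of Lemma 1 with $J=T$. We obtain $S$, $\mathbf g$, targets $i_t$ and vectors $\mathbf v_t$ with
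$$\rho_t:=\|(\mathbf Z_t\mathbf v_t)[i_t]\|\ge\frac{\sqrt k}4\Big(\frac k{8T^2M\delta}\Big)^t\ge\frac{\sqrt k}4\,\eta^t.\tag{18}$$

Define
$$R_t=(2\kappa)^t,\qquad\tilde{\mathbf v}_t=\frac{R_t}{\rho_t}\,\mathbf v_t,\qquad\mathbf x=\mathbf g+\sum_{t=1}^T\tilde{\mathbf v}_t.$$
The vectors $\tilde{\mathbf v}_t$ have disjoint supports. By (b), (17) and (18), their blocks have norm at most $1/2$, so $\mathbf x\in\mathcal X$. In the same way, (a) and (c) show that
$$\mathbf a^t:=\mathbf Z_t\Big(\mathbf g+\sum_{r>t}\tilde{\mathbf v}_r\Big)\quad\text{satisfies}\quad\|\mathbf a^t\|_{2,\infty}\le\frac14.$$
The first inequality in (18), together with $M\delta^2\le L^2k$, gives
$$\delta^t\|\tilde{\mathbf v}_t\|\le\kappa R_t.\tag{19}$$

*Step 2: The effect of wrong selections.* For the actual iterates (1), define
$$\mathbf b^t=\mathbf x-\mathbf u^t-\mathbf a^t,\qquad\mathbf w^t=\mathbf P_S\mathbf u^t-\mathbf x^t,\qquad B_t=\max_{|A|\le k}\|\mathbf P_{S\cup A}\mathbf b^t\|,$$
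with $\mathbf b^0=\mathbf w^0=\mathbf 0$. Since $\mathbf x-\mathbf x^t=\mathbf P_S(\mathbf a^t+\mathbf b^t)+\mathbf w^t$, equation (2) gives
$$\mathbf b^t=\mathbf Z_t\tilde{\mathbf v}_t+\mathbf E_t(\mathbf P_S\mathbf b^{t-1}+\mathbf w^{t-1}).\tag{20}$$

The vector $\mathbf w^t$ equals $\pm\mathbf u^t$ on missed channels and false alarms, and it vanishes elsewhere. Pair each missed channel $j$ with a distinct false alarm $h$. Then
$$\tfrac34-\|\mathbf b^t[j]\|\le\|\mathbf u^t[j]\|\le\|\mathbf u^t[h]\|\le\tfrac14+\|\mathbf b^t[h]\|.$$
Thus $\sigma:=\|\mathbf b^t[j]\|+\|\mathbf b^t[h]\|\ge1/2$, and both scores are at most $3\sigma/2$. Summing their squares over the pairs gives $\|\mathbf w^t\|\le3B_t$.

*Step 3: Every round fails.* On any set $S\cup A$ with $|A|\le k$, the last term of (20) has norm at most $4\delta B_{t-1}\le B_{t-1}/2$. By (5) and (19),
$$B_t\le\kappa R_t+B_{t-1}/2,$$
so $B_t\le2\kappa R_t$ by induction. In particular, $B_{t-1}/2\le R_t/2$. At the idle channel $i_t$, equation (20) now yields
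$$\|\mathbf u^t[i_t]\|\ge R_t-\frac{B_{t-1}}2-\frac14\ge\frac{R_t}2-\frac14>3.$$
By (8), $\mathbf x^t$ has the wrong support for every $t\le T$. ■
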